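\documentclass[11pt]{article}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem*{condS}{Condition S}
\newtheorem*{condO}{Condition O}

\newcommand{\A}{\mathcal A}
\newcommand{\C}{\mathcal C}
\newcommand{\M}{\mathcal M}
\newcommand{\R}{\mathcal R}
\newcommand{\T}{\mathcal T}
\newcommand{\X}{\mathcal X}
\newcommand{\Z}{\mathcal Z}
\newcommand{\E}{\mathbb E}
\newcommand{\N}{\mathbb N}
\newcommand{\Pb}{\mathbb P}
\newcommand{\Xb}{\mathbb X}
\newcommand{\Yb}{\mathbb Y}
\newcommand{\one}{\mathbf 1}
\newcommand{\Reg}{\mathrm{Reg}}

\title{A Sharp Boundary for Optimistic Universal Learning\\ in Adversarial Contextual Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A contextual bandit rule is \emph{optimistically universal} if it has sublinear regret against every measurable policy under every context process for which some rule does. Blanchard, Hanneke and Jaillet proved that such rules exist for stationary rewards, but that adversarial rewards rule them out and shrink the set of learnable processes. We locate the boundary between these two regimes. We construct one rule that is consistent, against non-adaptive adversarial rewards, under every learnable process that is stationary, time-homogeneous Markov, or strongly mixing with $\sum_n\alpha(n)/n<\infty$. The same rule is consistent under every learnable process whenever the rewards admit an optimal policy. The boundary is sharp: for contexts with mixing rate $m(n)$ and rewards that drift by at most $d_t$ per step, optimistic learning is possible if and only if $\sum_n m(n)/n$ or $\sum_t d_t$ converges. Against adaptive adversaries the mixing threshold is the same, but the rule must be told the rate, and Markov contexts cannot be learned optimistically.
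\end{abstract}

\tableofcontents

\section{Introduction}

In a contextual bandit problem, a learner repeatedly sees a context, chooses an action, and observes the reward of that action alone. Think of contexts as users of a service and of actions as recommendations. The learner can \emph{generalize} across users, or it can \emph{personalize} by experimenting on a user who keeps returning. We ask when it can choose between the two without knowing how the users are generated.

\paragraph{Universal consistency and optimistic learning.}
A rule is universally consistent under a context process if, whatever the rewards, its average regret against each measurable policy is almost surely at most zero in the limit. The process is then called learnable. Hanneke \cite{H21} proposed to look for a single rule that succeeds under every learnable process, and called such a rule optimistically universal.

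\paragraph{Stationary and adversarial rewards.}
For finitely many actions, Blanchard, Hanneke and Jaillet obtained two opposite answers. If the reward law does not change over time, the learnable processes form the class $\C_2$ known from supervised learning, and an optimistically universal rule exists \cite{BHJ22}. Both statements fail for adversarial rewards as soon as the context space carries a non-atomic probability measure, even if the adversary ignores the learner's actions \cite{BHJ23}.

These two answers concern the extreme cases. They do not say whether adversarial rewards cost anything under the usual models of dependent data, such as Markov chains and mixing processes. Nor do they say how far rewards can depart from stationarity before optimism fails. This paper answers both questions.

\subsection{Related works}

\paragraph{Literature on optimistic learning.}
With full feedback, optimistically universal rules exist for noiseless responses \cite{B22} and for adversarial ones \cite{BJ23}. For adversarial bandits, the closest work is \cite{BHJ23}. It gives one rule for a class $\C_1$ that contains the stationary processes, another for processes with sublinearly many distinct contexts, and a family of rules tuned to a process-dependent rate. It proves that no rule does the work of both of the first two. Learnable Markov chains and mixing processes can be of either kind, or of neither. A related obstruction to combining bandit algorithms appears in model selection \cite{MZ21}.

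\paragraph{Literature on dependence and non-stationarity.}
Consistency of supervised learning under dependent observations is studied in \cite{SHS09}, and regret rates for linear bandits with Markov contexts in \cite{BHF26}. Variation budgets for rewards were studied in \cite{BGZ14}. Under smoothness assumptions, \cite{SK23} shows that only significant changes of the best action affect the regret. We impose no parametric form or smoothness. The series $\sum_n\alpha(n)/n$ is known from the strong law of large numbers for bounded mixing sequences \cite{Ber87,Rio95}.

\subsection{Summary of the present work}

We show that the impossibility in \cite{BHJ23} needs two things at once: linearly many contexts must return after a time comparable to the whole past, and no single policy can be optimal. One rule is consistent against non-adaptive rewards under every $\C_2$ process as soon as either feature is absent. This contains the finite-action theorem of \cite{BHJ22}.

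The first feature is absent from every $\C_2$ process that is stationary, time-homogeneous Markov, or strongly mixing with $\sum_n\alpha(n)/n<\infty$. On these classes, adversarial rewards do not shrink the learnable set, and optimism is possible against non-adaptive adversaries. Conversely, any mixing rate for which the series diverges, together with any non-summable drift of the rewards, brings back both negative results of \cite{BHJ23}.

Last, we treat rewards that adapt to the learner's actions. The mixing threshold does not move, but the rate must now be known.

\subsection{Overview of contributions and techniques}

\paragraph{Combining generalization and personalization.}
We group visits by how often their context has already appeared. In each group, a new batch of visits is personalized with a probability that grows with the measured advantage of personalization. The learner is committed to this choice for the whole batch, and we bound the cost of that commitment by the total lifetime of the contexts. A separate alarm caps the regret of each group, which lets us sum over groups.

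Grouping by multiplicity and testing strategies on a small sample come from \cite{BHJ22,BHJ23}. Weighting a strategy by a function of its accumulated advantage is used in \cite{KP11}. Our lifetime bound is analogous to the total-delay bounds of \cite{QK15}.

\paragraph{From dependence to lifetimes.}
For mixing processes, we write the number of contexts shared by two time intervals as an inner product and apply Grothendieck's inequality. The resulting covariance bound is of the type proved in \cite{DP82}. For Markov chains we use Neveu's decomposition of the state space.

\paragraph{Lower bounds.}
We reuse four devices from \cite{BHJ23}: a safe and a risky action, repeated passes over a sample, freezing a random instance into a deterministic one, and switching off a context once it has been explored. The new point is to hide the repeated passes in rare random stages, and to change the rewards slowly between them. This makes the lower bound meet the upper bound in both parameters.

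\section{Preliminaries}

Let $\X$ be a separable metrizable Borel space and $\A$ a set of $K$ actions, $2\le K<\infty$. All sets and functions are measurable, and a \emph{policy} is a function $\pi:\X\to\A$. We often use that $\X$ has a refining sequence of finite partitions that separates points.

At time $t$, a context $X_t$ and a reward vector $r_t\in[0,1]^\A$ are drawn. A learning rule selects $\hat a_t$ using $X_{\le t}$, its past observations, and private randomness independent of $\Xb=(X_t)_{t\ge1}$. It then observes $r_t(\hat a_t)$. We write
\[
\Reg_T(\pi)=\sum_{t\le T}\big(r_t(\pi(X_t))-r_t(\hat a_t)\big),\qquad
\Reg^*_T=\sum_{t\le T}\big(\max_a r_t(a)-r_t(\hat a_t)\big).
\]

\begin{definition}[Reward models]
Rewards are \emph{non-adaptive} if $(\Xb,(r_t)_t)$ is independent of the learner's randomness. We then let $\bar r_t=\E[r_t\mid\Xb,r_1,\dots,r_{t-1}]$. They are \emph{memoryless} if moreover, given $\Xb$, the $r_t$ are independent with laws depending only on $(t,X_t)$. We then write $\bar r_t(a\mid x)$ for the mean. They are \emph{online} if each $r_t$ is drawn, with fresh randomness, from a law that depends on $X_{\le t}$ and on the earlier actions and received rewards.
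\end{definition}

The stationary, memoryless, oblivious and prescient models of \cite{BHJ23} are all non-adaptive.

\begin{definition}[Consistency and optimism]
A rule is \emph{consistent} if $\limsup_T\Reg_T(\pi)/T\le0$ a.s.\ for each policy $\pi$. Given a reward model, it is \emph{universally consistent} under $\Xb$ if it is consistent for all rewards in the model, and $\Xb$ is \emph{learnable} if such a rule exists. A rule is \emph{optimistically universal on a class} of processes if it is universally consistent under every learnable process in the class.
\end{definition}

\subsection{Classes of stochastic processes}

For a random set of times $\T$, let $\hat\mu_\T(B)=\limsup_T\frac1T|\{t\le T:t\in\T,\,X_t\in B\}|$. We call $\T$ \emph{regular} if $\E\hat\mu_\T(B_n)\to0$ whenever $B_n\downarrow\emptyset$. This is condition $\C_1'$ in \cite{BHJ23}. The class $\C_1$ consists of the processes for which $\N$ is regular. The class $\C_2$ consists of those for which $X_{\le T}$ meets a.s.\ $o(T)$ members of any given sequence of disjoint sets.

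Let $D_T(B)$ be the number of distinct contexts of $B$ seen by time $T$. Put $D_T=D_T(\X)$ and $\hat\nu(B)=\limsup_TD_T(B)/T$. Thus $\hat\nu=\hat\mu_\T$ when $\T$ is the set of first visits.

\begin{lemma}[\cite{H21,BHJ22}; see also {\cite[Sections 2 and 5]{BHJ23}}]\label{lem:known}
\leavevmode
\begin{enumerate}
\item Stationary processes belong to $\C_1$, and $\C_1\subset\C_2$. Every process that is learnable for stationary rewards belongs to $\C_2$.
\item $\Xb\in\C_2$ if and only if $\E\hat\nu(B_n)\to0$ whenever $B_n\downarrow\emptyset$.
\item There are policies $(\pi^j)_{j\ge1}$, depending only on $\X$ and $\A$, with $\inf_j\E\hat\mu_\T(\{\pi^j\ne\pi\})=0$ for every process, every regular $\T$ and every policy $\pi$.
\end{enumerate}
\end{lemma}

The strong mixing coefficients of a process, stationary or not, are
\[
\alpha(n)=\sup\big\{|\Pb(E\cap F)-\Pb(E)\Pb(F)|:\ t\ge1,\ E\in\sigma(X_{\le t}),\ F\in\sigma(X_{\ge t+n})\big\}.
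\]
For non-increasing $m:\N\to[0,1]$, let $\M(m)$ be the class of processes with $\alpha\le m$. Recall that $\sum_nm(n)/n$ and $\sum_km(2^k)$ converge or diverge together.

\subsection{Useful algorithms}

On any fixed reward sequence and for every $n$, EXP3 has expected regret at most $c\sqrt n$ after $n$ rounds, where $c=2\sqrt{K\ln K}$ \cite[Theorem 3.1]{BC12}. Exponential weights over $k$ experts, with rate $\eta$ and gains in $[0,B]$, has regret at most $(\ln k)/\eta+\eta nB^2/8$ after $n$ rounds \cite[Theorem 2.2]{CL06}.

We also use two guarantees from \cite[Sections 2.2 and 4]{BHJ23}, valid for online and for non-adaptive rewards. The algorithm EXPINF has a.s.\ sublinear regret against each member of a given sequence of policies. Running one copy of EXP3.IX per distinct context is consistent if $D_T=o(T)$ a.s. Running the first on $\T$ and the second on its complement gives the following, by Lemma~\ref{lem:known}(3).

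\begin{lemma}\label{lem:split}
Fix a procedure that decides from $X_{\le t}$ whether $t\in\T$. There is a rule that is universally consistent, for online and for non-adaptive rewards, under every process for which $\T$ is regular and the times of $[1,T]\setminus\T$ carry a.s.\ $o(T)$ distinct contexts. In particular, $\C_1$ processes and processes with $D_T=o(T)$ a.s.\ are learnable in every model.
\end{lemma}

\section{Statement of results}

\subsection{One rule under two conditions}

The \emph{lifetime} of a context at horizon $T$ is the time between its first and last visits in $[1,T]$. Let $\Lambda_T$ be the sum of the lifetimes of the distinct contexts. Equivalently, $\Lambda_T$ is the sum of all gaps between successive visits to the same context in $[1,T]$. We always have $\Lambda_T\le TD_T\le T^2$.

\begin{condS}[Short lifetimes]
$\Lambda_T=o(T^2)$ almost surely.
\end{condS}

\begin{condO}[Optimal policy]
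Some policy $\pi^\circ$ satisfies $\sum_{t\le T}\big(\max_a\bar r_t(a)-\bar r_t(\pi^\circ(X_t))\big)=o(T)$ almost surely.
\end{condO}

Condition S concerns only the contexts. Condition O holds for stationary rewards. It also lets an adversary vary the rewards and the gaps between actions freely, provided the best action of each context stays the same.

\begin{theorem}\label{thm:rule}
There is a rule $f^\star$, depending only on $\X$ and $\A$, that is consistent for every $\Xb\in\C_2$ and all non-adaptive rewards such that Condition S or Condition O holds.
\end{theorem}

\begin{theorem}\label{thm:classes}
Let $\Xb\in\C_2$ be stationary, or a time-homogeneous Markov chain, or such that $\sum_n\alpha(n)/n<\infty$. Then $\Xb$ satisfies Condition S, and it is also learnable for online rewards. Hence, on the union of these three classes, the learnable processes are exactly the $\C_2$ processes in every reward model, and $f^\star$ is optimistically universal for non-adaptive rewards.
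\end{theorem}

The Markov chain may have any transition kernel and any initial law. No irreducibility or recurrence is assumed. On these three classes, Theorem~\ref{thm:classes} answers the open question of \cite{BHJ23} on the learnable processes for memoryless and oblivious rewards.

\subsection{Necessary and sufficient conditions for optimistic learning}

For a sequence $d=(d_t)$ in $[0,1]$, let $\R(d)$ be the model of memoryless rewards such that $|\bar r_{t+1}(a\mid x)-\bar r_t(a\mid x)|\le d_t$ for all $t,a,x$.

\begin{theorem}\label{thm:threshold}
Suppose that $\X$ admits a non-atomic probability measure. For the reward model $\R(d)$, the following are equivalent.
\begin{enumerate}
\item $\sum_nm(n)/n<\infty$ or $\sum_td_t<\infty$.
\item Every process in $\M(m)\cap\C_2$ is learnable.
\item Some rule is optimistically universal on $\M(m)$.
\end{enumerate}
When they hold, $f^\star$ is such a rule. For the memoryless, oblivious, prescient and online models, statements 2 and 3 are each equivalent to $\sum_nm(n)/n<\infty$.
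\end{theorem}

For example, against adversarial rewards, optimism is possible at mixing rate $(\log n)^{-1-\delta}$ and impossible at rate $(\log n)^{-1}$. The next result shows what changes when the adversary is adaptive.

\begin{theorem}\label{thm:online}
Consider online rewards.
\begin{enumerate}
\item If $\sum_nm(n)/n<\infty$, a rule depending on $m$ is universally consistent under all of $\M(m)\cap\C_2$.
\item If $\X$ admits a non-atomic probability measure, no rule is optimistically universal on the processes with $\alpha(n)=0$ for large $n$, and none is optimistically universal on the time-homogeneous Markov chains.
\item For such $\X$, some $\C_2$ process that satisfies Condition S is not learnable.
\end{enumerate}
\end{theorem}

The process in part 3 belongs to the class $\C_5$ of \cite{BHJ23}, which is asserted there to be learnable for online rewards. That assertion is therefore incorrect. Its proof, in Section 5.2 of that paper, treats the rewards as independent of the learner's actions. We do not use it.

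\begin{table}[ht]
\centering
\begin{tabular}{|l|c|c|c|}
\hline
\textbf{Contexts} & \textbf{Learnable processes} & \textbf{OL, non-adaptive} & \textbf{OL, online}\\
\hline\hline
Stationary & all & Yes & Yes \cite{BHJ23}\\
Time-homogeneous Markov & those in $\C_2$ & Yes & No\\
$\sum\alpha(n)/n<\infty$, rate unknown & those in $\C_2$ & Yes & No\\
$\M(m)$ with $\sum m(n)/n<\infty$ & those in $\C_2$ & Yes & Yes\\
$\M(m)$ with $\sum m(n)/n=\infty$ & strictly fewer & No & No\\
\hline
\end{tabular}
\caption{Adversarial rewards on a space with a non-atomic probability measure. OL indicates whether an optimistically universal rule exists on the class.}
\end{table}

\paragraph{Open question:} \textit{Which families of non-adaptive rewards, beyond those satisfying Condition O, can be learned by one rule under all $\C_2$ processes?}

\section{Existence of an optimistically universal learning rule}

This section proves Theorem~\ref{thm:rule}.

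\subsection{The learning rule}

\emph{Stage} $k$ is the interval $[T,2T)$ with $T=2^k$. The rule restarts at each stage and plays arbitrarily for $k<8$. Let $\gamma=T^{-1/8}$ and $L=\lfloor k/8\rfloor$.

Within a stage, cut the visits to each context into consecutive \emph{sessions} of capacities
\[
1,\ 2,\ 4,\ \dots,\ 2^L,\ 2^L,\ \dots
\]
The last session may be incomplete. A session of capacity $2^i$, and each of its times, has \emph{level} $i$. Such a session opens at a visit whose number within the stage is a multiple of $2^i$, so there are at most $2^{-i}T$ sessions of level $i$. Every session has at most $T^{1/8}$ times. For $i<L$, each context has at most one session of level $i$.

Levels are handled separately. Fix a level $i$ and put
\[
\epsilon=2^{-i/2},\qquad \phi(z)=\min\big(1,\max(z,0)/\epsilon\big).
\]
In this section, $\sum_{s\le t}$ runs over the level-$i$ times of the current stage. All random choices below use independent sources.

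\begin{enumerate}
\item \textbf{Probes.} Each time $s$ is a probe with probability $\gamma$. At a probe, play a uniform action $u_s$. Let $\hat r_s(a)=(K/\gamma)\,r_s(a)\one[s\text{ is a probe},\,u_s=a]$ and $\tilde r_s=r_s\one[s\text{ is not a probe}]$.

\item \textbf{Generalization.} Draw one of $\pi^1,\dots,\pi^k$ by exponential weights with rate $T^{-5/8}$ on the past gains $\hat r_{s'}(\pi^j(X_{s'}))$. Let $g_s$ be its action at $X_s$, and let $\hat G_t=\sum_{s\le t}\hat r_s(g_s)$.

\item \textbf{Personalization.} Each session has its own copy of EXP3, which receives the rewards $\tilde r$. Let $y_s$ be its action. When it opens, a session is declared a \emph{test} with probability $\gamma$. Let $\hat P_t=\gamma^{-1}\sum_{s\le t}\one[s\text{ is in a test}]\,\tilde r_s(y_s)$.

\item \textbf{Commitment.} A session opening at time $\tau$ draws $U$ uniformly in $[0,1]$. It is \emph{personal} if it is a test or if $U<\phi((\hat P_{\tau-1}-\hat G_{\tau-1})/T)$. Outside probes, play $y_s$ in personal sessions and $g_s$ in the others.

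\item \textbf{Alarm.} After the first $t$ with $\hat P_t-\sum_{s\le t}r_s(\hat a_s)>\epsilon T$, abandon steps 1--4 at this level for the rest of the stage. Each session of the level, ongoing or new, is then played by a fresh copy of EXP3.
\end{enumerate}

The copy in step 3 is actually run only in personal sessions, so the rule needs only bandit feedback.

\subsection{Analysis}

Consider the run in which the alarm is disabled, and call its actions $w_s$. The real run agrees with it up to and including the alarm time. Since the rewards are non-adaptive, $y_s$ is well defined in every session, whether or not it is played. For this run, set
\[
P_t=\sum_{s\le t}r_s(y_s),\quad G_t=\sum_{s\le t}r_s(g_s),\quad W_t=\sum_{s\le t}r_s(w_s),\quad C_t(\pi)=\sum_{s\le t}r_s(\pi(X_s)),
\]
and $\Delta_t=P_t-G_t$. Let $\tau(s)$ be the opening time of the session of $s$, and let $\phi_s$ be the value of $\phi$ used at that opening.

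\begin{lemma}\label{lem:estimates}
Fix a policy $\pi$. Almost surely, for all large $k$, all levels and all $t$ in stage $k$, the following hold with a bound $\xi=O(T^{7/8})$ that depends only on $K$ and $T$.
\begin{enumerate}
\item[(a)] $|\hat P_t-P_t|\le\xi$ and $|\hat G_t-G_t|\le\xi$.
\item[(b)] $C_t(\pi^j)-G_t\le\xi$ for all $j\le k$.
\item[(c)] $C_t(\pi)-P_t\le c\epsilon T+\xi$. The same bound holds for the regret against $\pi$ on the level-$i$ times after the alarm and up to $t$.
\item[(d)] $\big|W_t-G_t-\sum_{s\le t}\phi_s(\Delta_s-\Delta_{s-1})\big|\le\xi$.
\end{enumerate}
\end{lemma}

\begin{proof}
Condition on $\Xb$ and on all reward vectors. We meet two kinds of sums. The first are martingales with at most $T$ increments of size $O(T^{1/8})$. The second are sums over sessions $S$ of conditionally independent terms of size $O(|S|T^{1/8})$. Since $|S|\le T^{1/8}$, in both cases the squared bounds on the terms add up to $O(T^{11/8})$. By the Azuma--Hoeffding inequality, a deviation of $T^{7/8}$ from the mean has probability $\exp(-\Omega(T^{3/8}))$. We use $O(k^2T)$ such sums in stage $k$. By Borel--Cantelli, none of them deviates this much once $k$ is large.

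In particular, there are $O(T^{7/8})$ probes and $O(T^{7/8})$ times in tests. Replacing $r$ by $\tilde r$ therefore changes any cumulative reward by $O(T^{7/8})$.

The sums of $(\hat r_s-r_s)(\pi^j(X_s))$ and of $(\hat r_s-r_s)(g_s)$ are martingales. So is the difference between $\hat G_t$ and the cumulative weighted gain of exponential weights, whose regret is $O(T^{5/8}\ln k)$. This gives (b) and the second half of (a). Given the probes and the actions $y_s$, the test labels are independent, and $\hat P_t$ has mean $\sum_{s\le t}\tilde r_s(y_s)$. This gives the first half of (a).

Given the probes, the copies of EXP3 are independent and face fixed reward sequences. The policy $\pi$ plays a single action in each session. The total expected regret is thus at most $2^{-i}T\cdot c2^{i/2}=c\epsilon T$, which gives the first claim of (c). For the second claim, condition on everything except the fresh copies and argue in the same way.

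Finally, $\hat P$, $\hat G$, $y$ and $g$ do not depend on the variables $U$. Outside probes and tests,
\[
r_s(w_s)-r_s(g_s)=\one[U<\phi_s]\,(\Delta_s-\Delta_{s-1}),
\]
where $U$ belongs to the session of $s$. Conditioning on everything except these variables gives (d).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rule}]
Fix a policy $\pi$. All statements below hold almost surely, uniformly over $t$ in stage $k$, as $k\to\infty$.

\emph{Step 1: a bound for all levels.} Before the alarm we have $\hat P_t-W_t\le\epsilon T$. By (a) and (c), the regret against $\pi$ until then is at most $(c+1)\epsilon T+2\xi$. Adding the alarm round and the rounds after it, the regret at level $i$ up to $t$ is at most
\begin{equation}\label{eq:safety}
(2c+1)2^{-i/2}T+3\xi+1.
\end{equation}

In Steps 2--4 we fix $i$, so that $\epsilon$ is constant and $i<L$ for large $k$.

\emph{Step 2: generalization is consistent at a fixed level.} Each context has at most $2^i$ times of level $i$ in the stage. Hence
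\[
C_t(\pi)-C_t(\pi^j)\le2^iD_{2T}(\{\pi\ne\pi^j\}).
\]
By Lemma~\ref{lem:known}(2,3), $\inf_j\hat\nu(\{\pi\ne\pi^j\})=0$ a.s. Together with (b), this gives
\begin{equation}\label{eq:gen}
C_t(\pi)\le G_t+o(T).
\end{equation}

\emph{Step 3: commitment costs little.} We claim that under either condition,
\begin{equation}\label{eq:commit}
W_t\ge\max\big(G_t,\ P_t-\epsilon T/2\big)-o(T).
\end{equation}

Assume Condition S. Let $\Phi(z)=\int_0^z\phi$, so that $\Phi(z)\ge\max(0,z-\epsilon/2)$. The function $\phi$ is $1/\epsilon$-Lipschitz, and $\Delta$ moves by at most $1$ per round. By (a),
\[
|\phi_s-\phi(\Delta_{s-1}/T)|\le\frac{s-\tau(s)+2\xi}{\epsilon T}.
\]
Moreover $\sum_{s\le t}(s-\tau(s))\le2^i\Lambda_{2T}$. Taylor's formula gives
\[
\big|T\Phi(\Delta_s/T)-T\Phi(\Delta_{s-1}/T)-\phi(\Delta_{s-1}/T)(\Delta_s-\Delta_{s-1})\big|\le\frac1{2\epsilon T}.
\]
Summing over $s$ and using (d),
\[
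\big|W_t-G_t-T\Phi(\Delta_t/T)\big|\le\xi+\frac{2^i\Lambda_{2T}/T+2\xi+1}{\epsilon}=o(T).
\]
The lower bound on $\Phi$ now gives \eqref{eq:commit}.

Assume instead Condition O. The action $y_s$ is determined by $\Xb$, the learner's randomness and $r_1,\dots,r_{s-1}$. Given these, $r_s$ has mean $\bar r_s$. So
\[
\sum_{s\le t}\big((r_s-\bar r_s)(y_s)-(r_s-\bar r_s)(\pi^\circ(X_s))\big)
\]
is a martingale with bounded increments, and it is $o(T)$ by Azuma's inequality and Borel--Cantelli. Condition O then gives $P_t\le C_t(\pi^\circ)+o(T)$. Applying \eqref{eq:gen} to $\pi^\circ$ yields $P_t\le G_t+o(T)$. By (a), $\max_s\phi_s\to0$, so $W_t=G_t+o(T)$ by (d). Again \eqref{eq:commit} holds.

\emph{Step 4: the alarm eventually stays silent.} By (a) and \eqref{eq:commit}, $\hat P_t-W_t\le\epsilon T/2+o(T)$. For large $k$ there is thus no alarm at level $i$, and the learner earns $W_t$. By \eqref{eq:gen} and \eqref{eq:commit}, its regret at this level is at most $o(T)$.

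\emph{Step 5: summation.} Fix $i_0$. Use Step 4 for levels below $i_0$ and \eqref{eq:safety} for the others. The regret within stage $k$ up to any $t$ is at most
\[
o(T)+(2c+1)T\sum_{i\ge i_0}2^{-i/2}+O(kT^{7/8}).
\]
Since $i_0$ is arbitrary, it is at most $o(T)$. Summing over the stages proves consistency.
\end{proof}

\section{Context processes with short lifetimes}

This section proves Theorem~\ref{thm:classes}. Learnability of mixing processes for online rewards is Theorem~\ref{thm:online}(1), proved in Section~\ref{sec:online}. The last sentence of Theorem~\ref{thm:classes} then follows from Theorem~\ref{thm:rule} and Lemma~\ref{lem:known}(1).

\subsection{Stationary processes}

Let $\sigma_t=\inf\{n\ge1:X_{t+n}=X_t\}$. For every $n$,
\[
\Lambda_T=\sum_{t\le T:\ t+\sigma_t\le T}\sigma_t\le nT+T\sum_{t\le T}\one[n<\sigma_t<\infty].
\]
By Birkhoff's theorem, $\limsup_T\Lambda_T/T^2\le\Pb(n<\sigma_1<\infty\mid\mathcal I)$, where $\mathcal I$ is the invariant $\sigma$-algebra. The right side decreases to $0$ a.s.\ as $n\to\infty$, so Condition S holds. Learnability for online rewards follows from $\Xb\in\C_1$.

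\subsection{Markov chains}

Let $\Xb\in\C_2$ have transition kernel $\kappa$, and let $\lambda=\sum_t2^{-t}\mathrm{Law}(X_t)$. Since $\lambda\kappa\le2\lambda$, the kernel induces a positive contraction of $L^1(\lambda)$. Neveu's decomposition \cite{Nev67}, \cite[Chapter 3, Theorem 4.6]{Kre85} gives a partition $\X=\X_+\cup\X_0$ with the following properties.
\begin{itemize}
\item Either $\lambda(\X_+)=0$, or some $\kappa$-invariant probability measure $\mu$ is equivalent to $\lambda|_{\X_+}$.
\item There is a bounded $h\ge0$ with $\{h>0\}=\X_0$, and there are integers $1\le n_1<n_2<\cdots$ and $B<\infty$, such that $\sum_l\kappa^{n_l}h\le B$ holds $\lambda$-a.e.
\end{itemize}

We first treat $\X_0$. For each $l$, the averages of $h(X_{t+n_l})-\kappa^{n_l}h(X_t)$ tend to $0$ a.s. This is the strong law for bounded martingale differences, applied to each residue class modulo $n_l$. Summing over $l\le l_0$ gives
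\[
l_0\limsup_T\frac1T\sum_{t\le T}h(X_t)\le B.
\]
Since $l_0$ is arbitrary, each set $\{h>\delta\}$ is visited with frequency zero. Hence $\hat\nu(\X_0)\le\hat\nu(\{0<h\le\delta\})$. Letting $\delta\downarrow0$ and using Lemma~\ref{lem:known}(2), we obtain
\begin{equation}\label{eq:null}
D_T(\X_0)=o(T)\quad\text{a.s.}
\end{equation}
In particular, $\Lambda_T\le TD_T=o(T^2)$ a.s.\ on the event that the chain never visits $\X_+$.

Now let $E$ be a shift-invariant set of paths that has probability one for the stationary chain started from $\mu$. Then $E$ has probability one from $\lambda$-almost every point of $\X_+$. Since $\mathrm{Law}(X_t)\ll\lambda$, the Markov property shows that $\Xb\in E$ a.s.\ on the event that the chain visits $\X_+$.

The set $\{\Lambda_T=o(T^2)\}$ is shift-invariant, because removing the first term changes $\Lambda_T$ by at most $T$. It has probability one for the stationary chain by the previous subsection. This proves Condition S.

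For $B_n\downarrow\emptyset$, the same argument applies to $E=\{\hat\mu_\N(B_n)\to0\}$, which has probability one for the stationary chain by Birkhoff's theorem. So $\T=\{t:X_t\in\X_+\}$ is regular. By \eqref{eq:null} and Lemma~\ref{lem:split}, the chain is learnable for online rewards.

\subsection{Mixing processes}

Let $\Z$ be the countable set of points $x$ with $\Pb(X_t=x)>0$ for some $t$. Let $n_B(I)$ be the number of visits to $B$ at times in $I$, and abbreviate $n_{\{x\}}$ to $n_x$.

\begin{lemma}\label{lem:overlap}
If $I$ and $J$ are finite sets of times with $\min J-\max I\ge n$, then
\[
\E\sum_{x\notin\Z}\min\big(n_x(I),n_x(J)\big)\le8\alpha(n)\sqrt{|I||J|}.
\]
\end{lemma}

\begin{proof}
Take a finite partition of $\X\setminus\Z$. Define vectors indexed by its cells $B$ and by integers $l\ge1$ through
\[
U_{B,l}=\one[n_B(I)\ge l],\qquad V_{B,l}=\one[n_B(J)\ge l].
\]
They take finitely many values, with $\|U\|^2\le|I|$ and $\|V\|^2\le|J|$. Also $\langle U,V\rangle=\sum_B\min(n_B(I),n_B(J))$, which is at least the sum in the statement.

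Let $c_{uv}=\Pb(U=u,V=v)-\Pb(U=u)\Pb(V=v)$. For any signs $\theta_u$ and $\theta'_v$, the sum $\sum c_{uv}\theta_u\theta'_v$ is four times a covariance of two indicators, so it is at most $4\alpha(n)$. Grothendieck's inequality \cite{Pis12} states that replacing the products of signs by inner products of vectors of norm at most one increases the maximum by a factor less than $2$. Therefore
\[
\E\langle U,V\rangle\le\langle\E U,\E V\rangle+8\alpha(n)\sqrt{|I||J|}.
\]

Finally, $\langle\E U,\E V\rangle\le\sum_B\E n_B(I)\,\E n_B(J)$. Along refining partitions that separate points, this tends to the mass that the product of the measures $\E n_\cdot(I)$ and $\E n_\cdot(J)$ gives to the diagonal of $\X\setminus\Z$. That mass is zero, since the two measures charge no point outside $\Z$.
\end{proof}

For $M\ge1$, let $\Gamma_t^M$ be the distance from $t$ back to the $M$-th previous visit to $X_t$. Set $\Gamma^M_t=0$ if there is no such visit or if $X_t\in\Z$. Let $\beta_k=1+\sum_{j=0}^k2^j\alpha(2^j)$. If $\sum_n\alpha(n)/n<\infty$, exchanging the sums shows that $\sum_k2^{-k}\beta_k<\infty$.

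\begin{lemma}\label{lem:gaps}
For all $M\ge1$ and $j,k\ge0$,
\[
\sum_{t\le2^k}\Pb\big(2^{j+1}<\Gamma_t^M\le2^{j+2}\big)\le14\cdot2^k\alpha(2^j)
\qquad\text{and}\qquad
\sum_{t\le2^k}\E\Gamma^M_t\le56\cdot2^k\beta_k.
\]
\end{lemma}

\begin{proof}
The first sum vanishes if $j>k$. Otherwise, cut $[1,2^k]$ into intervals $I_1,I_2,\dots$ of length $2^j$. If $t\in I_l$ and $2^{j+1}<\Gamma^M_t\le2^{j+2}$, then $t-\Gamma^M_t$ lies in $I=I_{l-4}\cup I_{l-3}\cup I_{l-2}$.

The map $t\mapsto t-\Gamma^M_t$ is injective on such times and preserves the context. So their number is at most $\sum_{x\notin\Z}\min(n_x(I),n_x(I_l))$. By Lemma~\ref{lem:overlap}, this has expectation at most $8\sqrt3\,2^j\alpha(2^j)$. Summing over $l$ gives the first bound. The second follows by summing over $j\le k$ with weights $2^{j+2}$, and adding $2\cdot2^k$ for the values $\Gamma^M_t\le2$.
\end{proof}

Now let $\Xb\in\C_2$ and $\sum_n\alpha(n)/n<\infty$. We have
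\[
\Lambda_T\le TD_T(\Z)+\sum_{t\le T}\Gamma^1_t.
\]
The definition of $\C_2$, applied to the singletons of $\Z$, gives $D_T(\Z)=o(T)$ a.s. By Lemma~\ref{lem:gaps}, the series $\sum_k4^{-k}\sum_{t\le2^k}\Gamma^1_t$ has finite expectation, so its terms tend to zero a.s. Since $\Lambda_T$ is non-decreasing, Condition S follows.

\section{Non-existence of an optimistically universal learning rule beyond the threshold}\label{sec:lower}

This section proves Theorem~\ref{thm:threshold}. Suppose first that statement 1 holds. If $\sum_nm(n)/n<\infty$, Condition S holds on $\M(m)\cap\C_2$. If $\sum_td_t<\infty$, the means $\bar r_t(a\mid x)$ converge uniformly, and a greedy policy for their limit satisfies Condition O. In both cases Theorem~\ref{thm:rule} gives statement 2. It also gives statement 3, because $\R(d)$ contains the stationary rewards and so every learnable process is in $\C_2$.

From now on, both series diverge. We refute statements 2 and 3.

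\subsection{Construction of the processes}

By splitting a non-atomic measure, we obtain disjoint sets $A_1,A_2,\dots$, non-atomic probability measures $\nu_p$ with $\nu_p(A_p)=1$, and a point $x_0\notin\bigcup_pA_p$. Fix a \emph{safe} action $a_0$ and a \emph{risky} action $a_1$. For $b:A_p\to\{0,1\}$, define the reward table $\rho^b$ by
\[
\rho^b(a_0\mid x)=\tfrac34,\qquad\rho^b(a_1\mid x)=b(x)\qquad(x\in A_p),
\]
with all other entries zero. A context is \emph{tried} once an action other than $a_0$ has been played on it.

Let $q_k=m(2^k)/3$ and $s_p=2^p+p+4$. The sequence $q_k$ is non-increasing with infinite sum, so its sum diverges along every arithmetic progression. Let $(p_e)_{e\ge1}$ take every positive integer value infinitely often. We choose successive finite sets $S_1,S_2,\dots$ of \emph{candidate} stages. \emph{Epoch} $e$ is the time interval from the start of the first stage of $S_e$ to the end of its last stage. We require that:
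\begin{itemize}
\item each $k\in S_e$ is at least $s_{p_e}$, and exceeds every earlier candidate by at least $s_{p_e}$;
\item $\sum_{k\in S_e}q_k\ge1$;
\item the $d_t$ sum to at least $1$ between any two consecutive epochs.
\end{itemize}

Independently for each $k\in S_e$, stage $k$ is a \emph{burst} of type $p=p_e$ with probability $q_k$. A burst consists of $2^p$ identical passes over $2^{k-p}$ fresh i.i.d.\ points from $\nu_p$. At all other times the context is $x_0$. Call this process $\Xb$. By Borel--Cantelli, it has a.s.\ infinitely many bursts of each type.

Let $u$ be $0$ or the end of an epoch, and let $z$ be a deterministic sequence of length $u$. We write $\Xb^{p,z}$ for the process that starts with $z$ and then follows $\Xb$, except that all bursts of types other than $p$ are replaced by $x_0$.

\begin{lemma}\label{lem:membership}
We have $\Xb\in\M(m)\cap\C_2$ and $\Xb^{p,z}\in\M(m)\cap\C_1$.
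\end{lemma}

\begin{proof}
Distinct stages are independent. So the past up to $t$ and the future from $t+n$ are independent unless both times lie in the same stage $k$, in which case $n<2^k$. Deleting the possible burst of that stage makes them independent, and changes the process with probability at most $q_k$. Hence $\alpha(n)\le3q_k\le m(n)$.

The points of the type-$p$ bursts form an i.i.d.\ sequence, of which at most $T$ terms appear by time $T$. Bursts of types above $p$ contribute at most $2^{-p}T$ points by then. By the law of large numbers, for every $p$ and $B$, almost surely
\[
\hat\nu(B)\le\sum_{l\le p}\nu_l(B)+2^{-p}\ \text{ for }\Xb,\qquad
\hat\mu_\N(B)\le\one_B(x_0)+2^p\nu_p(B)\ \text{ for }\Xb^{p,z}.
\]
The claims follow, using Lemma~\ref{lem:known}(2) for the first.
\end{proof}

Any choice of one table $\rho^b$ per epoch extends to a deterministic mechanism in $\R(d)$, by linear interpolation between the epochs. The interpolation has no effect on the learner: between epochs the context is $x_0$, where all tables vanish. We may therefore specify rewards epoch by epoch.

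\subsection{Forcing regret}

\begin{lemma}\label{lem:burst}
Let $u$ be $0$ or the end of an epoch, and fix tables for the epochs up to $u$. Let $\Yb$ be $\Xb$, or $\Xb^{p,z}$ with $z$ of length $u$. Suppose that $f$ is universally consistent under $\Yb$ for $\R(d)$. Then there are an epoch end $v>u$ and a function $b:A_p\to\{0,1\}$ such that, with table $\rho^b$ on all epochs in $(u,v]$,
\begin{equation}\label{eq:forced}
\E\Big[\max_{u<T\le v}\frac{\Reg^*_T}{T}\Big]\ge\frac1{64}.
\end{equation}
\end{lemma}

\begin{proof}
In the \emph{ideal experiment}, each distinct context of $A_p$ seen after $u$ receives an independent fair bit, which is used in place of $b(x)$. Almost surely, all points drawn in bursts are distinct.

\emph{Step 1: $f$ is consistent against $a_0$ in the ideal experiment.} Fix $\delta>0$. For each epoch $e$ after $u$, take a finite partition of $A_p$ that separates the distinct contexts of $A_p$ in that epoch, except with probability $\delta2^{-e}$. Let $b_e$ take independent fair values on the cells, independently across epochs.

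For every outcome of these bits, the tables $\rho^{b_e}$ define a mechanism in $\R(d)$, for which $f$ is consistent. Separation in all epochs is an event depending only on $\Yb$, of probability at least $1-\delta$. Given any $\Yb$ in this event, the run has the law of the ideal experiment. Letting $\delta\to0$, we get $\limsup_T\Reg_T(a_0)/T\le0$ a.s.\ in the ideal experiment. By Fatou's lemma,
\begin{equation}\label{eq:safe}
\limsup_T\frac1T\,\E[\Reg_T(a_0)\mid\Yb]\le0\quad\text{a.s.}
\end{equation}

\emph{Step 2: $f$ tries few points in late bursts.} Condition on $\Yb$. Consider a type-$p$ burst at a large stage $k$, with $M=2^p$ passes over $n=2^{k-p}$ points. At most $u+2^{k-s_p+1}$ earlier rounds have non-zero rewards. By \eqref{eq:safe}, the expected regret against $a_0$ accumulated within the burst, at the end of any pass, is therefore at most
\[
u+2^{k-s_p+1}+o(2^k)\le2^{k-s_p+2}=2^{-M}n/4.
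\]
Let $e_j$ be the expected number of its points tried in the first $j$ passes. The bit of an untried point is independent of the learner's history and current action. So a first try loses at least $1/4$ against $a_0$ in expectation, while each later visit to a tried point gains at most $1/4$. Hence
\[
e_j\le2^{-M}n+\sum_{l<j}e_l.
\]
By induction, $e_j\le2^{j-1-M}n$, and so $e_M\le n/2$.

Each time $a_0$ is played on an untried point, $\Reg^*$ increases by $1/8$ in expectation. The burst contains at least $M(n-e_M)\ge2^{k-1}$ such times in expectation. At its last time $T<2^{k+1}$ we thus have
\begin{equation}\label{eq:ideal}
\E[\Reg^*_T\mid\Yb]\ge T/32.
\end{equation}

\emph{Step 3: from the bits to a function.} For almost every $\Yb$, some $T>u$ satisfies \eqref{eq:ideal}. Choose $v$ so that, with probability at least $3/4$, some $T\in(u,v]$ does. Next, choose one finite partition of $A_p$ that, with probability at least $3/4$, separates all distinct contexts of $A_p$ seen in $(u,v]$. Let $b$ take independent fair values on its cells.

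With probability at least $1/2$, $\Yb$ lies in both events. The run up to $v$ then has the conditional law of the ideal experiment. Since $\Reg^*\ge0$, inequality \eqref{eq:forced} holds on average over $b$, and hence for some $b$.
\end{proof}

\begin{proof}[End of the proof of Theorem~\ref{thm:threshold}]
\emph{Statement 2 fails.} Suppose that $f$ is universally consistent under $\Xb$. Apply Lemma~\ref{lem:burst} with $\Yb=\Xb$ for $p=1,2,\dots$ in turn. This gives times $0=u_0<u_1<\cdots$, functions $b_p$, and a mechanism in $\R(d)$ that uses $\rho^{b_p}$ on the epochs in $(u_{p-1},u_p]$.

Let $\pi(x)=a_1$ if $x\in A_p$ and $b_p(x)=1$ for some $p$, and let $\pi(x)=a_0$ otherwise. This policy earns the largest reward in every round, so $\Reg_T(\pi)=\Reg_T^*$. By \eqref{eq:forced} and Fatou's lemma,
\begin{equation}\label{eq:contradiction}
\E\big[\limsup_T\Reg_T(\pi)/T\big]\ge1/64.
\end{equation}
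This contradicts consistency. So the process $\Xb\in\M(m)\cap\C_2$ is not learnable.

\emph{Statement 3 fails.} Suppose that $f$ is optimistically universal on $\M(m)$. At step $p$, let $z$ be the sequence constructed up to time $u_{p-1}$. The process $\Xb^{p,z}$ is learnable by Lemmas~\ref{lem:split} and~\ref{lem:membership}, so Lemma~\ref{lem:burst} gives $u_p$ and $b_p$. Extend $z$ to time $u_p$ by a realization of this process conditionally on which \eqref{eq:forced} still holds.

The limit is a deterministic sequence, so it belongs to $\M(m)$. The types of its bursts tend to infinity, so $D_T=o(T)$ and it is learnable. Yet \eqref{eq:contradiction} holds under it with the same policy $\pi$, a contradiction.

\emph{The other models.} If $\sum_nm(n)/n<\infty$, statements 2 and 3 follow from Theorems~\ref{thm:classes} and~\ref{thm:online}(1). Otherwise, take $d\equiv1$ above. The rewards used belong to all four models, and the processes used to refute statement 3 are learnable in all four by Lemma~\ref{lem:split}.
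\end{proof}

\section{Model extension: online rewards}\label{sec:online}

This section proves Theorem~\ref{thm:online}. Let $N_t$ be the number of visits to $X_t$ in $[1,t]$.

\subsection{Learning with a known mixing rate}

\begin{lemma}\label{lem:tight}
If $\sum_n\alpha(n)/n<\infty$ and $M\ge3$, then almost surely
\[
\limsup_T\frac1T\big|\{t\le T:X_t\notin\Z,\ N_t>M\}\big|\le28\sum_{j:\,2^{j+2}\ge M}\alpha(2^j).
\]
\end{lemma}

\begin{proof}
Let $Z_t=\one[\Gamma^M_t>0]$, which is the indicator of the event being counted, and let $F_k=\sum_{t\le2^k}Z_t$. A non-zero $\Gamma_t^M$ is at least $M$. So Lemma~\ref{lem:gaps} gives
\[
\E F_k\le14\cdot2^k\sum_{j:\,2^{j+2}\ge M}\alpha(2^j).
\]
For $s<t$, put $g=\lfloor(t-s)/2\rfloor$. The variable $Z_s$ depends only on $X_{\le s}$, and $\one[0<\Gamma^M_t\le g]$ depends only on $X_{t-g},\dots,X_t$. Hence
\[
\mathrm{Cov}(Z_s,Z_t)\le\alpha\big(\lceil(t-s)/2\rceil\big)+\Pb(\Gamma^M_t>g).
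\]
For $t\le2^k$, the sum of these bounds over $s<t$ is at most $2\beta_k+2\E\Gamma^M_t$. By Lemma~\ref{lem:gaps}, $\mathrm{Var}\,F_k=O(2^k\beta_k)$. Since $\sum_k2^{-k}\beta_k<\infty$, we get $2^{-k}(F_k-\E F_k)\to0$ a.s. Passing from powers of two to all $T$ costs a factor $2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:online}(1)]
Let $M_0=0$, and choose $3\le M_1<M_2<\cdots$ such that
\[
28\sum_{j:\,2^{j+2}\ge M_i}m(2^j)<2^{-i}\qquad(i\ge1).
\]
Say that $t$ has \emph{rank} $i$ if $M_i<N_t\le M_{i+1}$. Put a time $t$ of rank $i$ in $\T$ when at most $2^{-i}t$ times in $[1,t]$ have rank $i$. This procedure depends only on $m$. We check the hypotheses of Lemma~\ref{lem:split} for $\Xb\in\M(m)\cap\C_2$.

By construction, $\T\cap[1,T]$ contains at most $2^{-i}T$ times of rank $i$. Hence $\hat\mu_\T(B)\le M_{i+1}\hat\nu(B)+2^{-i}$ for every $i$, and $\T$ is regular by Lemma~\ref{lem:known}(2).

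All times of rank $0$ are in $\T$. For $i\ge1$, contexts in $\Z$ account for at most $M_{i+1}D_T(\Z)=o(T)$ times of rank $i$ in $[1,T]$. By Lemma~\ref{lem:tight}, the times of rank $i$ thus have upper density below $2^{-i}$, so only finitely many of them lie outside $\T$. For each $i$, all but finitely many contexts seen in $[1,T]\setminus\T$ therefore have more than $M_i$ visits by time $T$. So there are $o(T)$ such contexts.
\end{proof}

\subsection{The mixing rate must be known}

We keep the sets $A_p$ and the tables $\rho^b$ of Section~\ref{sec:lower}. Using $\rho^b$ \emph{with churn} after time $u$ means that, once a context has been tried after $u$, all its later rewards are zero. This is an online mechanism.

\begin{lemma}\label{lem:churn}
Fix $p$, a time $u$, and online rewards up to time $u$. Let $\Yb$ be a process such that, almost surely,
\[
\hat\mu_\N(A_p)\ge\tfrac12\qquad\text{and}\qquad\lim_{M\to\infty}\limsup_T\frac1T\big|\{t\le T:Y_t\in A_p,\ N_t>M\}\big|=0.
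\]
If $f$ is universally consistent under $\Yb$ for online rewards, then \eqref{eq:forced} holds for some $v>u$ and some $b:A_p\to\{0,1\}$, with $\rho^b$ used with churn on $(u,v]$.
\end{lemma}

\begin{proof}
First consider the mechanism with churn in which $b(Y_t)$ is replaced by a fresh fair bit in every round after $u$. Let $F_T$ be the number of contexts of $A_p$ tried in $(u,T]$. Each first try loses at least $1/4$ against $a_0$ in conditional expectation, and the other rounds after $u$ contribute nothing. By the martingale strong law, $\Reg_T(a_0)\ge F_T/4-o(T)$. Consistency forces $F_T=o(T)$ a.s.

Let $H_T$ count the times in $(u,T]$ at which $a_0$ is played on an untried context of $A_p$. For every $M$, the number of other visits to $A_p$ in $(u,T]$ is at most
\[
MF_T+|\{t\le T:Y_t\in A_p,\ N_t>M\}|.
\]
So it is $o(T)$ a.s. By dominated convergence, $\limsup_T\E[H_T\mid\Yb]/T\ge1/2$ a.s.

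Now give each distinct context a single fair bit instead. Because of churn, the learner sees each bit at most once, so its observations and actions have the same law as before. The bit of an untried context is independent of them. Hence $\E[\Reg^*_T\mid\Yb]\ge\E[H_T\mid\Yb]/8$, and \eqref{eq:ideal} holds for infinitely many $T$. Step 3 of the proof of Lemma~\ref{lem:burst} finishes the argument.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:online}(2,3)]
For part 2, consider processes that move along a list of distinct points. The time spent at a point of $A_p$ is exactly $p$ in the first variant. In the second it is geometric with mean $p$, independently across points. Suppose that $f$ is optimistically universal on the first or the second class in the statement, and use the corresponding variant.

At step $p$, we have a finite list of points in $A_1\cup\dots\cup A_{p-1}$ and rewards up to a time $u_{p-1}$. Continue the list with i.i.d.\ points from $\nu_p$. In the first variant, the resulting process has $\alpha(n)=0$ for $n\ge p$. In the second, it is a time-homogeneous Markov chain, whose kernel on $A_p$ is $(1-1/p)\delta_x+\nu_p/p$. By the law of large numbers, it belongs to $\C_1$ and satisfies the hypotheses of Lemma~\ref{lem:churn}.

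The lemma gives $u_p$ and $b_p$. Choose a realization of the list, with distinct points, conditionally on which \eqref{eq:forced} still holds. Keep its first $u_p$ new entries. Later entries cannot affect the run up to time $u_p$.

The final list defines a deterministic sequence in the first variant and a time-homogeneous Markov chain in the second. The mean holding times tend to infinity along the list, so $D_T=o(T)$ a.s.\ and the process is learnable. The policy $\pi$ built from the $b_p$ as before earns the largest reward in every round. So \eqref{eq:contradiction} holds, which contradicts the assumption on $f$.

For part 3, let $X_1=x_0$. For each $p\ge1$, fill every stage $k\equiv2^{p-1}\pmod{2^p}$ with fresh i.i.d.\ points from $\nu_p$, each repeated $2^{\lfloor\log_2p\rfloor}$ times in a row. This process is shown in \cite[Section 5.2]{BHJ23} to belong to $\C_2$ and to $\C_5$. All gaps between successive visits equal $1$ a.s., so $\Lambda_T\le T$ and Condition S holds. The process satisfies the hypotheses of Lemma~\ref{lem:churn} for every $p$. If some rule were universally consistent under it, applying the lemma for $p=1,2,\dots$ in turn would again give \eqref{eq:contradiction}.
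\end{proof}

\end{document}
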